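\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsfonts,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}

\def\R{\mathbb{R}}
\def\E{\mathbb{E}}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}

\title{A Note on Sharp D-RIP Bounds with Unequal Lower and Upper Orders}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Baker showed that $\ell_1$-analysis with a tight frame is stable at sparsity $k$ when $\delta_{2k}<\frac23$. His proof uses the lower D-RIP inequality at order $2k$, but the upper one only at order $k$. We show that under this weaker hypothesis $\frac23$ is the best constant valid for all tight frames, for every $k$. More generally, for lower order $k+m\ge 2k$ and upper order $r\le m$, the best constant is $M/(M+2k)$ with $M=(\sqrt m+\sqrt r)^2$. For arbitrary orders $\lfloor tk\rfloor$ and $\lfloor uk\rfloor$ we determine the best constant in the limit $k\to\infty$. In this limit, the known bound $\frac{\sqrt2}2$ at lower order $2k$ needs the full upper order $2k$, while the known bound $\frac13$ at lower order $k$ needs only the upper order $k/2$.
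\end{abstract}

Suppose that a signal $\beta\in\R^p$ is observed through a matrix $\Phi\in\R^{n\times p}$ as
\[
y=\Phi\beta+z,\qquad \|z\|_2\le\varepsilon .
\]
Let $D\in\R^{p\times d}$ be a tight frame, always normalized so that $DD^*=I$, and let $1\le k\le d$. When $D^*\beta$ is nearly $k$-sparse, Cand\`es, Eldar, Needell and Randall \cite{CENR} estimate $\beta$ by
\begin{equation}\label{eq:prog}
\hat\beta\in\mathop{\rm argmin}_{x\in\R^p}\|D^*x\|_1\quad\mbox{subject to}\quad\|y-\Phi x\|_2\le\varepsilon .
\end{equation}
The goal is to guarantee that every solution satisfies
\begin{equation}\label{eq:goal}
\|\beta-\hat\beta\|_2\le C_0\varepsilon+C_1\frac{\|D^*\beta-(D^*\beta)_{\max(k)}\|_1}{\sqrt k},
\end{equation}
where $v_{\max(k)}$ retains $k$ entries of $v$ of largest magnitude. They derived (\ref{eq:goal}) from the {\sl D-restricted isometry property} (D-RIP). This property consists of two inequalities, and we give each of them its own order.

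\begin{definition}
Let $s,r$ be positive integers and $0\le\delta<1$. The matrix $\Phi$ has the D-RIP of orders $(s,r)$ with constant $\delta$ if
\begin{align*}
\|\Phi Dv\|_2^2&\ge(1-\delta)\|Dv\|_2^2\quad\mbox{for every $s$-sparse }v\in\R^d,\\
\|\Phi Dv\|_2^2&\le(1+\delta)\|Dv\|_2^2\quad\mbox{for every $r$-sparse }v\in\R^d .
\end{align*}
\end{definition}

Since $\Phi$ can be rescaled, only the ratio $\gamma=\frac{1+\delta}{1-\delta}$ of the two bounds matters. For $r=s$ the least such $\delta$ is the usual constant $\delta_s$.

The case of equal orders is well understood. For $D=I$ the sharp condition is $\delta_{tk}<\sqrt{(t-1)/t}$ when $t\ge\frac43$, by Cai and Zhang \cite{CZ}, and $\delta_{tk}<t/(4-t)$ when $t<\frac43$, by \cite{CZ} and Zhang and Li \cite{ZL18}. The examples for $t=2$ go back to Davies and Gribonval \cite{DG}. For tight frames, Baker \cite{Baker} proved (\ref{eq:goal}) under $\delta_{2k}<\frac23$ and asked whether the constant could be raised. Zhang and Li \cite{ZL15} raised it to $\frac{\sqrt2}2$; see \cite{HWZW} for $t<\frac43$.

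It may therefore seem that $\frac23$ comes from a loss in Baker's argument. However, that argument applies the upper inequality only to $k$-sparse vectors, so it works under the D-RIP of orders $(2k,k)$. Our first theorem shows that for these orders it loses nothing, and places $\frac23$ in a family of sharp bounds.

By a {\sl counterexample} for $(k,s,r,\delta)$ we mean a matrix $\Phi$ having the D-RIP of orders $(s,r)$ with constant $\delta$ for $D=I$, together with a $k$-sparse $\beta$ that is not a solution of (\ref{eq:prog}) for $y=\Phi\beta$ and $\varepsilon=0$.

\begin{theorem}\label{thm:A}
Let $k\ge1$ and $1\le r\le m$ be integers. Put $s=k+m$ and
\[
\delta_*=\frac{(\sqrt m+\sqrt r)^2}{(\sqrt m+\sqrt r)^2+2k}.
\]
\begin{enumerate}
\item[(a)] If $D$ is a tight frame and $\Phi$ has the D-RIP of orders $(s,r)$ with constant $\delta<\delta_*$, then (\ref{eq:goal}) holds, with $C_0,C_1$ depending only on $\delta$, $m/k$ and $r/k$.
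\item[(b)] Suppose that $m+\sqrt{mr}\ge k$, as is the case whenever $s\ge2k$. Then there is a counterexample for every $\delta\in(\delta_*,1)$.
\item[(c)] For $(s,r)=(2k,k)$ we have $\delta_*=\frac23$, and (\ref{eq:goal}) can already fail at $\delta=\frac23$, with $D=I$ and $p=8k$.
\end{enumerate}
\end{theorem}

The second theorem treats all pairs of orders proportional to $k$, for large $k$. Fix $t,u>0$. For nonnegative numbers $a_1,a_2,b_1,b_2,\sigma$ write $\pi_i=a_i^2/(a_i^2+\sigma)$, with $0/0=0$. Call the tuple {\sl admissible} if
\begin{equation}\label{eq:adm}
a_1\le a_2+b_1+b_2,\qquad b_2^2\le b_1^2,\qquad \pi_1+b_1^2\le t,\qquad\pi_2+b_2^2\le u .
\end{equation}
Define
\begin{equation}\label{eq:Gamma}
\Gamma(t,u)=\max_{\rm admissible}\frac{1+\sigma+a_1^2}{1+\sigma+a_2^2},\qquad
\Delta(t,u)=\frac{\Gamma(t,u)-1}{\Gamma(t,u)+1}.
\end{equation}

\begin{theorem}\label{thm:B}
Let $t,u>0$ and $0\le\delta<1$, and put $s=\lfloor tk\rfloor$, $r=\lfloor uk\rfloor$.
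\begin{enumerate}
\item[(a)] If $\delta<\Delta(t,u)$ and $k\ge k_0(t,u,\delta)$, then for every tight frame the D-RIP of orders $(s,r)$ with constant $\delta$ implies (\ref{eq:goal}), with $C_0,C_1$ depending only on $t,u,\delta$.
\item[(b)] If $\delta>\Delta(t,u)$ and $k\ge k_0(t,u,\delta)$, there is a counterexample.
\item[(c)] The function $u\mapsto\Delta(t,u)$ is strictly increasing on $(0,u_0]$ and constant on $[u_0,\infty)$, where
\[
\begin{array}{lll}
u_0=t, & \Delta(t,u_0)=\sqrt{(t-1)/t} & \mbox{if } t\ge\frac43,\\[6pt]
u_0=\dfrac{t(2-t)}{6-4t},\quad & \Delta(t,u_0)=\dfrac t{4-t} & \mbox{if } t<\frac43 .
\end{array}
\]
\end{enumerate}
\end{theorem}

We make three remarks ahead of the proofs. First, the theorems describe how far Baker's bound can be improved. We have $\Delta(2,1)=\frac23$ and $\Delta(2,2)=\frac{\sqrt2}2$, and $\Delta(2,u)$ increases strictly in between. So every increase of $u$ in this range gives a better constant, and $\frac{\sqrt2}2$ is reached only at $u=2$. For $t<\frac43$, in contrast, we have $u_0<t$, and for large $k$ the known sharp bounds remain valid under a weaker hypothesis. For example, $\Delta(1,\frac12)=\frac13$. Both branches of the equal-order threshold come from the single formula (\ref{eq:Gamma}).

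Second, unequal orders have long been used for $D=I$, though to our knowledge without sharp constants. The condition $\delta_{3k}+3\delta_{4k}<2$ of Cand\`es, Romberg and Tao \cite{CRT} is used as $\gamma<3$ at orders $(4k,3k)$. By Theorem \ref{thm:A} the sharp condition there is $\gamma<13$. Assumption 2 of Bickel, Ritov and Tsybakov \cite{BRT}, with cone constant $1$, is $\gamma<m/k$ at orders $(k+m,m)$, $m\ge k$. The sharp condition there is $\gamma<1+4m/k$. For $r=1$ the upper inequality only bounds the column norms. In this case Lecu\'e and Mendelson \cite[Theorem B]{LM}, using Maurey's empirical method as in Oliveira \cite{Ol}, obtain recovery for $k\le\lfloor (s-1)/(4\gamma)\rfloor-1$. For $k<s$, Theorem \ref{thm:A} gives the condition
\[
\gamma k<s+1+2\sqrt{s-k}.
\]
This gains a factor of four, holds for every tight frame, and is sharp when $s\ge2k$.

Third, sharpness refers to the class of all tight frames, and a particular frame may allow a larger constant. Theorem \ref{thm:B} does not give the exact threshold at a fixed $k$.

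The positive results rest on a refinement of the convex sparse decomposition of Cai and Zhang \cite{CZ} and Xu and Xu \cite{XX}. We decompose one vector at two sparsity levels and compare the covariances. The main step, inequality (\ref{eq:gabler}), says that sampling without replacement can be made at least as accurate as sampling with replacement. Gabler \cite{Ga} proved this for Sampford's design. We include a short proof using determinantal sampling, for which see \cite{Ly,LoMa}. All random vectors below take finitely many values.

\begin{lemma}\label{lem:dec}
Let $1\le m_2\le m_1$ be integers, let $C>0$, and let $x\in\R^d$ satisfy $\|x\|_1\le C$ and $\|x\|_\infty\le C/m_1$. There are random vectors $w_1,w_2$, supported in the support of $x$, such that $w_i$ is $m_i$-sparse and
\[
\E w_i=x,\qquad m_i\,\E\|w_i\|_2^2=C\|x\|_1,\qquad m_1\Cov(w_1)\preceq m_2\Cov(w_2).
\]
\end{lemma}

\begin{proof}
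By scaling and changing signs, assume $C=1$ and $x\ge0$. We shall arrange that the $l$-th entry of $w_i$ is $1/m_i$ with probability $m_ix_l$ and is $0$ otherwise. This gives the support condition and both identities. This property, the sparsity and the covariance inequality all survive the deletion of coordinates. We may therefore append entries from $[0,1/m_1]$ to $x$ and assume $\|x\|_1=1$.

The numbers $m_1x_l$ lie in $[0,1]$ and sum to $m_1$. By the Schur--Horn theorem \cite{Horn} they form the diagonal of a real orthogonal projection of rank $m_1$. Write it as $V^*V$, where $V$ has $m_1$ orthonormal rows. Choose a set $S$ of $m_1$ columns of $V$ with probability equal to the square of their determinant. For a real vector $f$ and $G=V\diag(f)V^*$, the Cauchy--Binet formula gives
\[
\E\prod_{l\in S}(1+\tau f_l)=\det(I+\tau G).
\]
The constant terms show that the probabilities sum to $1$. The coefficients of $\tau$ give $\E\sum_{l\in S}f_l=\tr G=m_1\langle x,f\rangle$, so $l\in S$ with probability $m_1x_l$. The coefficients of $\tau^2$, with $\tr G^2\ge(\tr G)^2/m_1$, give
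\[
\Var\sum_{l\in S}f_l=m_1\sum_lx_lf_l^2-\tr G^2\le m_1\Big(\sum_lx_lf_l^2-\langle x,f\rangle^2\Big).
\]
Thus $w_1={\bf 1}_S/m_1$ satisfies
\begin{equation}\label{eq:gabler}
m_1\Cov(w_1)\preceq\diag(x)-xx^* .
\end{equation}

If $m_2=m_1$, take $w_2=w_1$. Otherwise let $S'$ be a uniformly random $m_2$-element subset of $S$, and put $w_2={\bf 1}_{S'}/m_2$. With $\theta=\frac{m_1(m_2-1)}{m_2(m_1-1)}\in[0,1]$, comparison of entries shows that $\E w_2w_2^*=\theta\,\E w_1w_1^*+(1-\theta)\diag(x)$. Subtracting $xx^*$ and using (\ref{eq:gabler}), we get
\[
\Cov(w_2)\succeq\big(\theta+(1-\theta)m_1\big)\Cov(w_1)=\frac{m_1}{m_2}\Cov(w_1).\qedhere
\]
\end{proof}

The next lemma turns a tuple into a recovery guarantee. Setting aside the large entries of the tail is a device from \cite{CZ}, and averaging over subsets of the $k$ largest entries is used in \cite{ZL18}.

\begin{lemma}\label{lem:rec}
Let $a_2,\sigma\ge0$, $0<b_2\le b_1$ and $a_1=a_2+b_1+b_2$, where $a_2>0$ if $\sigma>0$. Suppose that $j_i=k\pi_i$ and $m_i=kb_i^2$ are integers with $j_1+m_1\le s$ and $j_2+m_2\le r$. Let $D$ be a tight frame and let $\Phi$ have the D-RIP of orders $(s,r)$ with constant $\delta$. If $\gamma=\frac{1+\delta}{1-\delta}$ satisfies
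\[
\kappa:=\sqrt{1+\sigma+a_1^2}-\sqrt{\gamma(1+\sigma+a_2^2)}>0,
\]
then (\ref{eq:goal}) holds with $C_0=\frac{4(b_1+b_2)}{\kappa\sqrt{1-\delta}}$ and $C_1=2+\frac{4\sqrt\gamma}\kappa$.
\end{lemma}

\begin{proof}
Put $h=\hat\beta-\beta$ and $v=D^*h$, so that $Dv=h$, $\|v\|_2=\|h\|_2$ and $\|\Phi h\|_2\le2\varepsilon$. Consider the quadratic form
\[
Q(x)=\frac{\|\Phi Dx\|_2^2}{1-\delta}+\|x\|_2^2-\|Dx\|_2^2,\qquad x\in\R^d,
\]
which we identify with its symmetric matrix. Since $\|Dx\|_2\le\|x\|_2$, it is positive semidefinite, and
\begin{equation}\label{eq:Q}
Q(x)\ge\|x\|_2^2\ \mbox{ for $s$-sparse }x,\qquad Q(x)\le\gamma\|x\|_2^2\ \mbox{ for $r$-sparse }x .
\end{equation}
Also $Q(v)\le4\varepsilon^2/(1-\delta)$.

For an index set $S$, let $v_S$ agree with $v$ on $S$ and vanish elsewhere. Let $T$ index $k$ entries of $v$ of largest magnitude, and put
\[
\xi=\|v_T\|_2,\qquad e=\frac{2\|D^*\beta-(D^*\beta)_{\max(k)}\|_1}{\sqrt k},\qquad C=\sqrt k(\xi+e).
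\]
We may assume $\xi>0$. If $\Omega$ indexes the entries retained in $(D^*\beta)_{\max(k)}$, then $\|D^*\hat\beta\|_1\le\|D^*\beta\|_1$ gives $\|v_{\Omega^C}\|_1\le\|v_\Omega\|_1+\sqrt k\,e$. Replacing $\Omega$ by $T$ preserves this inequality, so $\|v_{T^C}\|_1\le C$.

Let $\lambda=b_1+b_2=(\sqrt{m_1}+\sqrt{m_2})/\sqrt k$. We shall construct an $s$-sparse random vector $X$ and an $r$-sparse random vector $Y$ with
\begin{equation}\label{eq:XY}
\E X+\E Y=\lambda v,\qquad\Cov(X)\preceq\Cov(Y).
\end{equation}

We begin on $T$. Let $S_i$ be a uniformly random $j_i$-element subset of $T$, and put $g_i=(a_ik/j_i)v_{S_i}$. If $j_2=0$, then $a_2=\sigma=0$ and we put $g_2=0$. Whenever $j_i>0$ we have $a_i^2(k/j_i-1)=\sigma$. Hence in all cases
\[
\E g_i=a_iv_T,\qquad\E\|g_i\|_2^2=(a_i^2+\sigma)\xi^2,\qquad\Cov(g_1)=\Cov(g_2).
\]
Indeed, on $T\times T$ both covariance matrices have diagonal entries $\sigma v_l^2$ and off-diagonal entries $-\sigma v_lv_{l'}/(k-1)$.

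Outside $T$, let $U=\{l\notin T:|v_l|>C/m_1\}$, so that $|U|<m_1$. Put
\[
m_1'=m_1-|U|,\qquad m_2'=\min(m_2,m_1'),\qquad C'=Cm_1'/m_1 .
\]
The vector $v'=v-v_T-v_U$ has $\|v'\|_1\le C'$ and $\|v'\|_\infty\le C'/m_1'$. Apply Lemma \ref{lem:dec} to $v',m_1',m_2',C'$, taking $w_1,w_2$ independent of $g_1,g_2$. Set $\lambda_i=\lambda\sqrt{m_i'}/(\sqrt{m_1'}+\sqrt{m_2'})$. Then $\Cov(\lambda_1w_1)\preceq\Cov(\lambda_2w_2)$, and $\nu=(\E\|\lambda_iw_i\|_2^2)^{1/2}$ is the same for $i=1,2$. Because $m_1'\le m_1$ and $m_2'/m_1'\ge m_2/m_1$,
\begin{equation}\label{eq:nu}
\nu\le\frac{\lambda C'}{\sqrt{m_1'}+\sqrt{m_2'}}
=\frac{\lambda C}{m_1}\cdot\frac{\sqrt{m_1'}}{1+\sqrt{m_2'/m_1'}}
\le\frac{\lambda C}{\sqrt{m_1}+\sqrt{m_2}}=\xi+e .
\end{equation}

Now take
\[
X=g_1+\lambda v_U+\lambda_1w_1,\qquad Y=-g_2+\lambda_2w_2 .
\]
These have at most $j_1+m_1$ and $j_2+m_2$ nonzero entries respectively. They satisfy (\ref{eq:XY}), since $a_1-a_2=\lambda_1+\lambda_2=\lambda$.

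We have $\E Q(X)=Q(\E X)+\tr(Q\Cov(X))$, and likewise for $Y$. By (\ref{eq:XY}),
\[
\sqrt{Q(\E X)}\le\sqrt{Q(\E Y)}+\lambda\sqrt{Q(v)},\qquad\tr(Q\Cov(X))\le\tr(Q\Cov(Y)).
\]
Therefore $\sqrt{\E Q(X)}\le\sqrt{\E Q(Y)}+\lambda\sqrt{Q(v)}$. The summands of $X$ have disjoint supports, as do those of $Y$, so (\ref{eq:Q}) yields
\[
\sqrt{(a_1^2+\sigma)\xi^2+\nu^2}-\sqrt\gamma\sqrt{(a_2^2+\sigma)\xi^2+\nu^2}\le\frac{2\lambda\varepsilon}{\sqrt{1-\delta}} .
\]
The left side is nonincreasing in $\nu$, because $a_1\ge a_2$ and $\gamma\ge1$. By (\ref{eq:nu}) we may replace $\nu$ by $\xi+e$. The first root is then at least $\xi\sqrt{1+\sigma+a_1^2}$, and the last is at most $\xi\sqrt{1+\sigma+a_2^2}+e$. Thus
\[
\kappa\xi\le\frac{2\lambda\varepsilon}{\sqrt{1-\delta}}+\sqrt\gamma\,e .
\]
Finally, $\|v_{T^C}\|_2^2\le\|v_{T^C}\|_\infty\|v_{T^C}\|_1\le\xi(\xi+e)$. So $\|h\|_2\le2\xi+e$, and (\ref{eq:goal}) follows with the stated constants.
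\end{proof}

We turn to the counterexamples. As in \cite{DG,CZ}, the kernel is spanned by a vector that is constant on $T$ and constant off $T$. The matrices used there are, up to scaling and isometry, orthogonal projections. Ours have unequal singular values, which are determined by the following system.

A {\sl certificate} for $(t,u,\Gamma)$ consists of numbers $b_1,b_2,\omega>0$ and $a_2$, $\mu_1$, $\mu_2$, $\eta_1$, $\eta_2$, $c$, $\rho\ge0$ such that, with $a_1=a_2+b_1+b_2$ and $H=1+\mu_1\eta_1^2$,
\begin{gather}
Ha_1=\omega+\mu_1\eta_1,\qquad(H+\rho)a_2=\omega-\mu_2\eta_2,\label{eq:K1}\\
(\mu_1-c)b_1=(\mu_2+c)b_2=\omega,\label{eq:K2}\\
\Gamma-1=\mu_1\eta_1^2+\mu_2\eta_2^2+\rho=\mu_1b_1^2+\mu_2b_2^2,\label{eq:K3}\\
\eta_1a_1+b_1^2=t,\qquad\mu_2(\eta_2a_2+b_2^2-u)=0,\qquad c(b_1-b_2)=0.\label{eq:K4}
\end{gather}
For example, let $t>1$, $b_1=\sqrt{t-1}$, $b_2=\sqrt u$ and $a_2=0$, and suppose that $a_1b_1\ge1$. Substitution shows that
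\begin{equation}\label{eq:explicit}
\omega=a_1,\quad\mu_i=\frac{a_1}{b_i},\quad\eta_1=\frac1{a_1},\quad\eta_2=b_2,\quad c=0,\quad\rho=a_1b_1-\frac1{a_1b_1}
\end{equation}
is a certificate for $(t,u,1+a_1^2)$.

\begin{lemma}\label{lem:ex}
Suppose that $(t,u,\Gamma)$ has a certificate and $\frac{\Gamma-1}{\Gamma+1}<\delta<1$. Then for all large $k$, and all positive integers $s\le tk$ and $r\le uk$, there is a counterexample for $(k,s,r,\delta)$. If $c=0$, this holds for every $k$.
\end{lemma}

\begin{proof}
Let $p=k+N$, with $N$ to be chosen, and let $T=\{1,\dots,k\}$. For $x\in\R^p$ write
\begin{equation}\label{eq:sums}
\alpha=\frac1{\sqrt k}\sum_{l\in T}x_l,\qquad\psi=\frac1{\sqrt k}\sum_{l\notin T}x_l .
\end{equation}
Put $L=1+\mu_1b_1^2$ and $q=\omega/(a_2+b_2)=\omega/(a_1-b_1)$, and define
\[
Q_c(x)=H\big(\|x_T\|_2^2-\alpha^2\big)+L\|x_{T^C}\|_2^2-c\psi^2+q(\alpha-\psi)^2 .
\]
We claim that $Q_c(x)\ge\|x\|_2^2$ for $s$-sparse $x$ and $Q_c(x)\le\Gamma\|x\|_2^2$ for $r$-sparse $x$. We shall use the following case of the Cauchy--Schwarz inequality: if $x$ has at most $\theta k$ nonzero entries, then for all real $\eta,b$,
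\begin{equation}\label{eq:CS}
(\eta\alpha+b\psi)^2\le\theta\big(\eta^2\|x_T\|_2^2+b^2\|x_{T^C}\|_2^2\big).
\end{equation}

Let $x$ be $r$-sparse. By (\ref{eq:K3}), $\Gamma-H=\mu_2\eta_2^2+\rho$ and $\Gamma-L=\mu_2b_2^2$. From (\ref{eq:CS}) and $\|x_T\|_2^2\ge\alpha^2$ we see that $\Gamma\|x\|_2^2-Q_c(x)$ is at least
\[
P_2(\alpha,\psi)=\frac{\mu_2}u(b_2\psi-\eta_2\alpha)^2+(H+\rho)\alpha^2+c\psi^2-q(\alpha-\psi)^2 .
\]
By (\ref{eq:K4}), half the gradient of $P_2$ at $(-a_2,b_2)$ is
\[
\big(-\mu_2\eta_2-(H+\rho)a_2+\omega,\ \ \mu_2b_2+cb_2-\omega\big),
\]
which vanishes by (\ref{eq:K1}) and (\ref{eq:K2}). So the binary form $P_2$ has rank at most one. As $P_2(1,1)\ge H>0$, it is nonnegative.

Let $x$ be $s$-sparse. By (\ref{eq:CS}), $Q_c(x)-\|x\|_2^2$ is at least
\[
P_1(\alpha,\psi)=\frac{\mu_1}t(\eta_1\alpha+b_1\psi)^2-H\alpha^2-c\psi^2+q(\alpha-\psi)^2 .
\]
Half its gradient at $(a_1,b_1)$ is $(\mu_1\eta_1-Ha_1+\omega,\ \mu_1b_1-cb_1-\omega)=(0,0)$. So $P_1$ is a real multiple of $(b_1\alpha-a_1\psi)^2$, and we must check the sign. If $c=0$, then $P_1(0,1)>0$ and we are done. If $c>0$, then $b_1=b_2=:b$. It suffices to show that the coefficient of $\alpha\psi$ is not positive, which means
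\begin{equation}\label{eq:sign}
\mu_1\eta_1b(a_2+b)\le\omega t .
\end{equation}
By (\ref{eq:K2}), $\mu_1b\le(\mu_1+\mu_2)b=2\omega$. By (\ref{eq:K1}), $a_2(\omega+\mu_1\eta_1)=Ha_1a_2\le\omega a_1$, so $\mu_1\eta_1a_2\le2\omega b$. Therefore
\[
\mu_1\eta_1b(a_2+b)=\frac b2\,\mu_1\eta_1a_2+\frac{\mu_1b}2\,\eta_1a_1\le\omega b^2+\omega\eta_1a_1=\omega t .
\]
This proves (\ref{eq:sign}) and the claim.

Now replace $c$ by $c'=kL/N$, keeping $H,L,q$ fixed. Since $\psi^2\le\frac Nk\|x_{T^C}\|_2^2$, the form $Q_{c'}$ is positive semidefinite. It vanishes at ${\bf 1}_T+\frac kN{\bf 1}_{T^C}$. On $s$-sparse and on $r$-sparse vectors,
\[
|Q_{c'}(x)-Q_c(x)|\le|c'-c|\max(t,u)\|x\|_2^2 .
\]
Choose $\tau\in(0,1)$ so small that $(\Gamma+\tau)(1+\tau)^2/(1-\tau)\le\frac{1+\delta}{1-\delta}$. We can ensure $|c'-c|\max(t,u)\le\tau$ as follows. If $c=0$, take $N$ large, for any $k$. If $c>0$, take $k$ large and $N=\lceil kL/c\rceil$. Let $\Phi$ be a matrix with
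\[
\|\Phi x\|_2^2=\frac{1-\delta}{1-\tau}\,Q_{c'}\big(x_T+(1+\tau)x_{T^C}\big).
\]
By the claim and the choice of $\tau$, it has the D-RIP of orders $(s,r)$ with constant $\delta$ for $D=I$. The vectors $\beta={\bf 1}_T$ and $-\frac k{(1+\tau)N}{\bf 1}_{T^C}$ have the same image under $\Phi$. Their $\ell_1$-norms are $k$ and $k/(1+\tau)$, so $\beta$ does not solve (\ref{eq:prog}).
\end{proof}

The first theorem is now within reach.

\begin{proof}[Proof of Theorem \ref{thm:A}]
Take $a_2=\sigma=0$, $b_1=\sqrt{m/k}$, $b_2=\sqrt{r/k}$ and $a_1=b_1+b_2$. Then $\frac{1+\delta_*}{1-\delta_*}=1+a_1^2$. Part (a) is Lemma \ref{lem:rec} with $j_1=k$ and $j_2=0$. The hypothesis of (b) says that $a_1b_1\ge1$. So (b) follows from Lemma \ref{lem:ex} and the certificate (\ref{eq:explicit}), with $t=s/k$ and $u=r/k$.

For (c), let $p=8k$ and $T=\{1,\dots,k\}$. In the notation (\ref{eq:sums}), define $\Phi$ by
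\begin{align*}
3\|\Phi x\|_2^2&=2\big(\|x_T\|_2^2-\alpha^2\big)+\tfrac72\big(\|x_{T^C}\|_2^2-\tfrac17\psi^2\big)+2(\alpha-\psi)^2\\
&=2\|x_T\|_2^2+\tfrac72\|x_{T^C}\|_2^2+\tfrac32\psi^2-4\alpha\psi .
\end{align*}
The first line shows that this form is positive semidefinite and vanishes at ${\bf 1}_T+\frac17{\bf 1}_{T^C}$. Suppose $x$ has $\theta k$ nonzero entries in $T$, so that $\theta\le1$ and $\alpha^2\le\theta\|x_T\|_2^2$. If $x$ is $2k$-sparse, then $\theta\psi^2\le\theta(2-\theta)\|x_{T^C}\|_2^2\le\|x_{T^C}\|_2^2$, and
\[
4|\alpha\psi|\le\|x_T\|_2^2+4\theta\psi^2\le\|x_T\|_2^2+\tfrac32\psi^2+\tfrac52\|x_{T^C}\|_2^2 .
\]
Hence $\|\Phi x\|_2^2\ge\frac13\|x\|_2^2$. If $x$ is $k$-sparse, then $\psi^2\le(1-\theta)\|x_{T^C}\|_2^2$, and
\[
\tfrac32\psi^2+4|\alpha\psi|\le3\|x_T\|_2^2+\big(\tfrac32+\tfrac43\theta\big)\psi^2\le3\|x_T\|_2^2+\tfrac32\|x_{T^C}\|_2^2 .
\]
Hence $\|\Phi x\|_2^2\le\frac53\|x\|_2^2$. The vectors $\beta={\bf 1}_T$ and $-\frac17{\bf 1}_{T^C}$ have the same measurements and the same $\ell_1$-norm. So (\ref{eq:prog}) with $\varepsilon=0$ has a solution other than $\beta$, while the right side of (\ref{eq:goal}) is zero.
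\end{proof}

For the second theorem we must show that Lemmas \ref{lem:rec} and \ref{lem:ex} always meet. They do because the Lagrange multipliers of (\ref{eq:Gamma}) form a certificate.

\begin{lemma}\label{lem:kkt}
The maximum $\Gamma=\Gamma(t,u)$ is attained and exceeds $1$. Every maximizer has $a_1=a_2+b_1+b_2$ and $b_2>0$, and its $a_2,b_1,b_2$ extend to a certificate for $(t,u,\Gamma)$ in such a way that one of the following holds:
\begin{enumerate}
\item[(I)] $a_2>0$, $\eta_i=a_i/(a_i^2+\sigma)$ for $i=1,2$, and $\rho\sigma=0$;
\item[(II)] $a_2=\sigma=0$ and $b_2^2=u$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $R$ be the quotient being maximized. The admissible set is closed, since $\pi_1,\pi_2$ are lower semicontinuous. It contains a point with $R>1$: take $\sigma=1$, $a_2=b_2=0$ and $a_1=b_1$ small and positive. On this set $b_2\le b_1\le\sqrt t$ and $a_1\le a_2+2\sqrt t$, so $\limsup R\le1$ as $a_2+\sigma\to\infty$. Hence the maximum is attained and $\Gamma>1$. At a maximizer $a_1>a_2$, and so $a_1,b_1>0$.

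Suppose first that $(a_2,\sigma)\ne(0,0)$. Put $\eta_i=a_i/(a_i^2+\sigma)$. Near the maximizer $\pi_i$ is smooth, and at the maximizer
\[
\pi_i=\eta_ia_i,\qquad\frac{\partial\pi_i}{\partial a_i}=2\eta_i(1-\eta_ia_i),\qquad\frac{\partial\pi_i}{\partial\sigma}=-\eta_i^2 .
\]
The point is a local maximum, with value $0$, of
\[
F=1+\sigma+a_1^2-\Gamma(1+\sigma+a_2^2)
\]
subject only to (\ref{eq:adm}) and $\sigma\ge0$. Indeed, replacing $a_2,b_2$ by their absolute values preserves (\ref{eq:adm}) and $F$. The direction
\[
(\dot a_1,\dot a_2,\dot b_1,\dot b_2,\dot\sigma)=(-1-b_2,\,0,\,0,\,-b_2,\,1)
\]
makes every active constraint strict to first order. (For the last constraint in (\ref{eq:adm}) the derivative is $-\eta_2^2-2b_2^2$, which is negative if the constraint is active, since $u>0$.) So the Mangasarian--Fromovitz condition holds. By the Karush--Kuhn--Tucker theorem there are $\omega,c,\mu_1,\mu_2,\rho\ge0$, each vanishing if its constraint is inactive, such that
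\[
F+2\omega(a_2+b_1+b_2-a_1)+c(b_1^2-b_2^2)-\mu_1(\pi_1+b_1^2)-\mu_2(\pi_2+b_2^2)+\rho\sigma
\]
is stationary.

The derivative in $\sigma$ gives the first equality in (\ref{eq:K3}). With it, the derivatives in $a_1,a_2$ give (\ref{eq:K1}), and those in $b_1,b_2$ give (\ref{eq:K2}). Since $\eta_ia_i(1-\eta_ia_i)=\sigma\eta_i^2$, the derivatives in $a_1,a_2$ also give
\[
\omega a_1=a_1^2-\sigma\mu_1\eta_1^2,\qquad\omega a_2=\Gamma a_2^2+\sigma\mu_2\eta_2^2 .
\]
Subtracting, and using $\rho\sigma=0$ and $F=0$, we find
\[
\omega(a_1-a_2)=a_1^2-\Gamma a_2^2-\sigma(\Gamma-1)=\Gamma-1 .
\]
Thus $\omega>0$, and so $a_1-a_2=b_1+b_2$. Now (\ref{eq:K2}) gives $\mu_1>0$ and $b_2>0$, and (\ref{eq:K4}) follows from complementary slackness. Substituting (\ref{eq:K2}) into $\Gamma-1=\omega b_1+\omega b_2$ gives the second expression in (\ref{eq:K3}). Lastly, $a_2=0$ would give $\eta_2=0$ and then $\omega=0$ by (\ref{eq:K1}). So we are in case (I).

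Suppose now that $a_2=\sigma=0$. Then $\pi_1=1$, $\pi_2=0$ and $\Gamma=1+a_1^2$. Maximality forces $b_1^2=t-1$, $b_2^2=\min(u,t-1)$ and $a_1=b_1+b_2$. We compare with two perturbations, each having $\sigma'=\tau$ for small $\tau>0$ and $a_1'=a_2'+b_1'+b_2'$.

If $b_2^2<u$, take $a_2'=a_1\tau$ and $b_i'=b_i$. This is admissible, and $R=\Gamma+a_1^2\tau+O(\tau^2)$, which is impossible. So $b_2^2=u$. Next let $0<\theta<1/(2b_1a_1^2)$, and take
\[
a_2'=b_2\tau,\qquad b_1'=b_1+\theta\tau,\qquad b_2'=b_2\sqrt{1-\tau}.
\]
This is admissible for small $\tau$, since $\pi_1'=1-\tau/a_1^2+O(\tau^2)$ and $\pi_2'\le b_2^2\tau$. It has
\[
R=\Gamma+a_1(2\theta-b_1)\tau+O(\tau^2).
\]
So $2\theta\le b_1$ for all such $\theta$, which means $a_1b_1\ge1$. Then (\ref{eq:explicit}) is a certificate, and we are in case (II).
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:B}]
Part (b) follows from Lemmas \ref{lem:kkt} and \ref{lem:ex}.

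For (a), take a maximizer and round $b_1^2,b_2^2,\pi_1,\pi_2$ down to multiples of $1/k$, marking the results by primes. If $\sigma=0$, then $\pi_i'=\pi_i\in\{0,1\}$. In this case keep $a_2$ and $\sigma$, and put $a_1'=a_2+b_1'+b_2'$. If $\sigma>0$, then $0<\pi_2<\pi_1<1$ by Lemma \ref{lem:kkt}. In this case put $a_i'=\sqrt{\sigma'\pi_i'/(1-\pi_i')}$, where for large $k$ the number $\sigma'>0$ is determined by $a_1'-a_2'=b_1'+b_2'$.

In both cases the new tuple converges to the maximizer as $k\to\infty$. For large $k$ it meets the requirements of Lemma \ref{lem:rec}, with $j_1+m_1\le\lfloor tk\rfloor$ and $j_2+m_2\le\lfloor uk\rfloor$. Since $\frac{1+\delta}{1-\delta}<\Gamma(t,u)$, the number $\kappa$ has a positive limit. This gives (\ref{eq:goal}) with constants independent of $k$.

For (c), suppose that some maximizer has $\pi_2+b_2^2<u$. It falls under case (I), with $\mu_2=0$. By (\ref{eq:K2}) we have $c>0$, and so $b_1=b_2=:b$. Equations (\ref{eq:K1})--(\ref{eq:K3}) then give
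\[
\mu_1b=2\omega,\qquad\Gamma a_2=\omega,\qquad\Gamma-1=2\omega b,\qquad\rho=\mu_1(b^2-\eta_1^2),
\]
and we also have $a_1-a_2=2b$.

If $\sigma=0$, then $\eta_1=1/a_1$, so $b^2=t-1$, and (\ref{eq:K1}) gives $\omega=a_1$. Hence $\Gamma=a_1/a_2$ and $2b/a_2=\Gamma-1=2a_1b$. It follows that $a_1a_2=1$, and so
\[
a_1=\sqrt t+\sqrt{t-1},\qquad a_2=\sqrt t-\sqrt{t-1}.
\]
The condition $\rho\ge0$ reads $b\ge a_2$, that is, $t\ge\frac43$. Here $\Delta(t,u)=\sqrt{(t-1)/t}$ and $\pi_2+b_2^2=t$.

If $\sigma>0$, then $\rho=0$, so $\eta_1=b$ and $H=\Gamma$. Now (\ref{eq:K1}) gives $\Gamma a_1=3\omega$. Hence $a_1=3b$, $a_2=b$, and $t=4b^2$ by (\ref{eq:K4}). From $\eta_1=b$ we get $\sigma=3-9b^2$, so $t<\frac43$. Here
\[
\Gamma=\frac2{2-t},\qquad\Delta(t,u)=\frac t{4-t},\qquad\pi_2+b_2^2=\frac{b^2}{3-8b^2}+b^2=\frac{t(2-t)}{6-4t}.
\]

Thus, whenever a maximizer has $\pi_2+b_2^2<u$, it has $\pi_2+b_2^2=u_0$, and $\Delta(t,u)$ has the value stated in (c). This applies to every $u>t$, because $\pi_2+b_2^2\le\pi_1+b_1^2\le t$ at a maximizer. Such a maximizer is admissible for $(t,u_0)$. Since $\Delta(t,\cdot)$ is nondecreasing, it is constant on $[u_0,\infty)$.

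Finally, suppose that $u'<u\le u_0$ and $\Delta(t,u')=\Delta(t,u)$. A maximizer for $(t,u')$ would then be a maximizer for $(t,u)$ with $\pi_2+b_2^2<u\le u_0$, contrary to what we have just shown. So $\Delta(t,\cdot)$ is strictly increasing on $(0,u_0]$.
\end{proof}

\end{document}
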